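\documentclass[twoside,11pt]{article}

\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\inner}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\rbr}[1]{\left(#1\right)}
\newcommand{\sbr}[1]{\left[#1\right]}
\newcommand{\nbr}[1]{\left\|#1\right\|}
\newcommand{\abr}[1]{\left|#1\right|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\row}{row}
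\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Imm}{Imm}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}\quad}

\begin{document}

\title{Determinant Features: Kernel Expansions on the\\ Symmetric Group in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Random features scale well on $\RR^d$ because plane waves are cheap to evaluate and have constant modulus. Permutations of $d$ items offer no obvious substitute. Their Fourier basis consists of entries of matrices of factorial size, the elementary invariant kernels are \#P-hard to evaluate, and the standard random features for compact groups can have factorial variance. \citet{LeSarSmo14} left efficient kernel expansions on the symmetric group as an open problem. We solve it for all bi-invariant kernels. Each feature is a single $d\times d$ determinant, built from a Young diagram drawn from the spectrum of the kernel. We prove that it is exactly unbiased and has variance $O(d^3)$, uniformly over all kernels. Hence any accuracy $\epsilon$ is attained, on all pairs of permutations at once, by a feature map computable in time polynomial in $d$ and $1/\epsilon$.

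We also show how to sample the spectra of diffusion and Mat\'ern kernels, and we give features of cost $O(d)$ and bias $O(d^{-1/2}\log d)$ for moderate accuracy. The same determinant extends Gurvits's approximation algorithm for the permanent to every immanant.
\end{abstract}

\section{Introduction}

A kernel machine trained on $m$ examples predicts with a function
\begin{align}
  \label{eq:predict}
  f(\sigma)=\sum_{i=1}^m\alpha_i k(\sigma,\sigma_i),
\end{align}
so its time and memory grow with the training set. Random features \citep{RahRec08} remove this dependence. One looks for a random function $\phi$ with
\begin{align}
  \label{eq:feature}
  \Eb\sbr{\phi(\sigma)\overline{\phi(\tau)}}=k(\sigma,\tau)
\end{align}
and replaces $k$ by an average over $n$ independent copies. The average has variance at most $n^{-1}\max_\sigma\Eb|\phi(\sigma)|^4$. A useful feature is therefore one that is cheap to evaluate and has a small fourth moment.

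On $\RR^d$ plane waves meet both requirements. The Fastfood transform of \citet{LeSarSmo14} computes $n\ge d$ of them in time $O(n\log d)$, and \citet{MahSilWag26} have shown that it concentrates almost optimally. Le et al.\ also placed such expansions in a wider setting: the symmetry group of a kernel determines its eigenspaces, and features can be drawn from these. They worked this out for translations and rotations. For the symmetric group $S_d$, the domain of rankings, assignments and multi-object tracking, they left efficient computation open (see the end of their Section~3.3).

The obstacle is easy to describe. A feature that satisfies \eqref{eq:feature} lies almost surely in the range of the kernel matrix. When $k$ is an irreducible character, this range is one isotypic component of the space of functions on $S_d$. Thus \emph{every} such component must supply a function that is both easy to compute and spread out over the group. The character itself fails on both counts. This paper constructs such functions.

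\section{Related Work}

We compare methods under the following conventions.
\begin{itemize}
\item Kernels are positive semidefinite with $k(\sigma,\sigma)=1$. They are \emph{bi-invariant}, that is, $k(g\sigma g',g\tau g')=k(\sigma,\tau)$ for all $g,g'\in S_d$. Such a kernel is a mixture of normalized irreducible characters, and the mixing distribution is its \emph{spectrum}.
\item As on $\RR^d$, frequencies are drawn from the spectrum once, before any data are seen. Section~\ref{sec:spectrum} shows how to do so for the standard kernels.
\item Costs count arithmetic operations and are worst case over kernels.
\end{itemize}

\paragraph{Truncated Fourier Expansions}
Harmonic analysis on $S_d$ entered statistics through \citet{Diaconis88} and machine learning through \citet{Kondor08} and \citet{HuaGueGui09}. Explicit representation matrices are affordable at the lowest frequencies, but the largest have $(d!)^{1/2-o(1)}$ rows. \citet{KonBar10} evaluate kernels between partial rankings efficiently when only a few items are ranked.

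\paragraph{Kernels in Closed Form}
Another option is to choose a kernel with a simple formula. Examples are the Kendall and Mallows kernels \citep{JiaVer15,ManRamWaietal18}, which are invariant on one side only, and the bi-invariant power sum kernels of \citet{AzaBorSmo22}. This gives up control of the spectrum.

\paragraph{Evaluating Characters}
Computing an irreducible character of $S_d$ exactly is \#P-hard \citep{Hepler94,IkePakPan24}. \citet{Jordan08} showed that a single normalized value can be estimated to additive error $\epsilon$ in randomized polynomial time. His estimator needs the cycle type of $\sigma^{-1}\tau$. It does not give a factorization \eqref{eq:feature}, so the training set is still needed at prediction time.

\paragraph{Random Phase Features}
The closest earlier work is that of \citet{AzaSmoTerBor24}, who obtain unbiased features on compact groups by translating a character at random. This is the analog of the Legendre features of \citet{LeSarSmo14}, and it was applied to $S_d$ by \citet{AzaBorSmo22}. Each feature requires an exact character value, and its variance can be $(d!)^{1-o(1)}$; see Section~\ref{sec:phase}. We know of no earlier feature map of polynomial cost that covers all bi-invariant kernels.

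\paragraph{Determinant Features}
We identify a partition $\lambda$ of $d$ with its Young diagram, the set of $d$ boxes $(a,b)$ with $1\le b\le\lambda_a$. If it has $h$ rows and $\ell$ columns, let $X\in\CC^{d\times h}$ and $Y\in\CC^{d\times\ell}$ have independent entries, uniform on $\{\pm1,\pm\iu\}$. Our feature is
\begin{align}
  \label{eq:det}
  \Phi(\sigma):=\frac{1}{\sqrt{d!}}\,
  \det\sbr{X_{\sigma(i),a}\,Y_{i,b}}_{i\in[d],\ (a,b)\in\lambda}.
\end{align}
Here $[d]=\{1,\ldots,d\}$, and the columns of the matrix are indexed by the boxes in any fixed order. The main result is the following.

\begin{theorem}
  \label{th:main}
  There is an absolute constant $C$ such that for every $d$ and every bi-invariant kernel $k$ on $S_d$ the following holds. If $\lambda$ is drawn from the spectrum of $k$, then $\Phi$ can be evaluated in $O(d^3)$ operations, and for all $\sigma,\tau\in S_d$
  \begin{align*}
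    \Eb\sbr{\Phi(\sigma)\overline{\Phi(\tau)}}=k(\sigma,\tau)
    \quad\text{and}\quad
    \Eb\abr{\Phi(\sigma)}^4\le Cd^3 .
  \end{align*}
\end{theorem}

The three claims are Lemma~\ref{lem:cost}, Lemma~\ref{lem:unbiased} and Theorem~\ref{th:variance}. We deduce tail bounds, uniform approximation over $S_d\times S_d$, and prediction at a cost independent of $m$. A second family, \emph{color features}, makes the cost linear in $d$ at any fixed accuracy. Table~\ref{tab:cost} compares the methods.

The algebra behind \eqref{eq:det} is classical. The determinant is a highest weight vector of skew Howe duality \citep{Howe95} evaluated on product vectors, and the substitution $X_{i,a}=x_i^{a-1}$, $Y_{i,b}=y_i^{b-1}$ gives the determinant of \citet{GarHai93}. Determinants with random signs or phases were used as unbiased estimators of permanents by \citet{GodGut81} and \citet{KarKarLipetal93}, where the variance is exponential in the worst case. What is new here is the use of \eqref{eq:det} as a feature and, above all, the polynomial moment bound. The entries of the matrix are strongly dependent: for a square diagram, $2d^{3/2}$ random phases generate all $d^2$ of them.

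\begin{table}
  \centering
  \begin{tabular}{l|lll}
    Features & Cost per feature & Fourth moment & Bias\\
    \hline
    Gaussian sum of Fourier basis & $(d!)^{1-o(1)}$ & $O(1)$ & $0$\\
    Random phase & \#P-hard & $(d!)^{1-o(1)}$ & $0$\\
    Determinant (this paper) & $O(d^3)$ & $O(d^3)$ & $0$\\
    Color (this paper) & $O(d)$ & $1$ & $O(d^{-1/2}\log d)$
  \end{tabular}
  \caption{Random features for bi-invariant kernels on $S_d$, in the worst case over kernels.}
  \label{tab:cost}
\end{table}

\section{Kernels and Representations}

We need little representation theory. The standard facts quoted below can be found in \citet[Lecture 4]{FulHar91} and \citet{Diaconis88}.

\subsection{The Spectrum of a Kernel}

The irreducible representations of $S_d$ are indexed by the partitions $\lambda$ of $d$. Write $D_\lambda$ for the dimension, $\chi_\lambda$ for the character, which is real, and $\kappa_\lambda=\chi_\lambda/D_\lambda$. The matrix $[\kappa_\lambda(\sigma^{-1}\tau)]_{\sigma,\tau}$ is $d!/D_\lambda^2$ times the orthogonal projection onto the isotypic component of type $\lambda$. A bi-invariant kernel is a class function of $\sigma^{-1}\tau$, and the characters form a basis of the class functions. Hence our kernels are exactly
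\begin{align}
  \label{eq:bochner}
  k(\sigma,\tau)=\sum_\lambda p(\lambda)\,\kappa_\lambda(\sigma^{-1}\tau),
\end{align}
where the spectrum $p$ is a probability distribution. It therefore suffices to construct features for each $\kappa_\lambda$, with bounds that do not depend on $\lambda$.

\subsection{Young Symmetrizers}

Fix $\lambda$. Let $\Rcal$ and $\Ccal$ be the groups of permutations of its boxes that preserve every row and every column, respectively. They intersect trivially. For a permutation $\pi$ of the boxes we may thus define
\begin{align*}
  w(\pi):=
  \begin{cases}
    \sgn\gamma & \text{if }\pi=\rho\gamma\text{ with }\rho\in\Rcal,\ \gamma\in\Ccal,\\
    0 & \text{if }\pi\notin\Rcal\Ccal .
  \end{cases}
\end{align*}
The following identity is classical; see \citet{FerSni11} for its use in character estimates.

\begin{lemma}
  \label{lem:young}
  If $T:[d]\to\lambda$ is a uniformly random bijection, then $\Eb\,w(TgT^{-1})=\kappa_\lambda(g)$ for every $g\in S_d$.
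\end{lemma}
\begin{proof}
  The Young symmetrizer $\sum_\pi w(\pi)\pi$ generates a minimal left ideal of type $\lambda$ in the group algebra \citep[Theorem 4.3]{FulHar91}. It therefore lies in the minimal two-sided ideal of that type. The average of its conjugates is a central element of this ideal, hence a multiple of $\sum_\pi\chi_\lambda(\pi)\pi$. Its coefficient at the identity is $1$.
\end{proof}

\section{Sampling Basis Functions}

\subsection{Random Phases}
\label{sec:phase}

The orthogonality relations show that $\phi(\sigma)=\chi_\lambda(g^{-1}\sigma)$, with $g$ uniform in $S_d$, satisfies \eqref{eq:feature} for the kernel $\kappa_\lambda$. But the event $g=\sigma$ alone contributes $D_\lambda^4/d!$ to the fourth moment. The numbers $D_\lambda^2$ sum to $d!$ and there are $e^{O(\sqrt d)}$ partitions, so the largest representation has
\begin{align*}
  \Eb|\phi(\sigma)|^4\ge d!\,e^{-O(\sqrt d)}.
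\end{align*}
Even an oracle for characters would not remove this difficulty.

\subsection{Determinant Features}

For $X\in\CC^{d\times h}$ and $Y\in\CC^{d\times\ell}$ put
\begin{align}
  \label{eq:F}
  F_\lambda(X,Y):=(d!)^{-\frac12}\det\sbr{X_{i,a}Y_{i,b}}_{i\in[d],\ (a,b)\in\lambda}.
\end{align}
This is linear in each row of $X$. For any map $g:[d]\to[d]$ let $X^g$ be the matrix whose $i$th row is row $g(i)$ of $X$. Then $\Phi(\sigma)=F_\lambda(X^\sigma,Y)$, and the feature map is computed as follows.

\begin{algorithmic}
  \STATE {\bfseries Initialization}
  \FOR{$j=1$ {\bfseries to} $n$}
  \STATE Draw a diagram $\lambda^{(j)}\sim p$ and phase matrices $X_j,Y_j$ of matching size.
  \ENDFOR
  \STATE {\bfseries Computation}
  \STATE On input $\sigma$ return $n^{-1/2}\,\big(F_{\lambda^{(j)}}(X_j^\sigma,Y_j)\big)_{j=1}^n$.
\end{algorithmic}

All proofs below hold when the entries of $X$ and $Y$ are uniform $q$th roots of unity for any $q\ge3$. The choice $q=4$ allows exact arithmetic over the Gaussian integers.

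\begin{lemma}[Computational Efficiency]
  \label{lem:cost}
  One feature \eqref{eq:det} takes $O(d^2)$ bits to store and $O(d^3)$ operations to evaluate.
\end{lemma}
\begin{proof}
  There are $d(h+\ell)\le d(d+1)$ phases of two bits each. The determinant is computed by Gaussian elimination.
\end{proof}

\subsection{Basic Properties}

\begin{lemma}
  \label{lem:unbiased}
  For every fixed $\lambda$ we have $\Eb[\Phi(\sigma)\overline{\Phi(\tau)}]=\kappa_\lambda(\sigma^{-1}\tau)$.
\end{lemma}
\begin{proof}
  Expanding the determinant over bijections $T:[d]\to\lambda$ gives
  \begin{align*}
    \Phi(\sigma)=(d!)^{-\frac12}\sum_T\sgn(T)\prod_{i=1}^d X_{\sigma(i),\row T(i)}\,Y_{i,\col T(i)}.
  \end{align*}
  Each monomial takes one entry from every row of $X$ and of $Y$, and distinct monomials of this form are orthonormal. The monomials of $(\sigma,T)$ and $(\tau,T')$ coincide exactly when
  \begin{align*}
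    \col\circ\,T'=\col\circ\,T
    \quad\text{and}\quad
    \row\circ\,T'\tau^{-1}=\row\circ\,T\sigma^{-1}.
  \end{align*}
  The first condition says that $T'=\gamma T$ with $\gamma\in\Ccal$. With $\pi=T\sigma^{-1}\tau T^{-1}$, the second then reads $\row\circ\,\gamma=\row\circ\,\pi$, that is, $\pi\gamma^{-1}\in\Rcal$. Since $\sgn(T)\sgn(T')=\sgn\gamma$, the sum over $T'$ equals $w(\pi)$. Now average over $T$ and apply Lemma~\ref{lem:young}.
\end{proof}

As an example take $\lambda=(2,1)$. Up to a phase that does not depend on $\sigma$, the feature is $6^{-1/2}\det[1,\,y_i,\,x_{\sigma(i)}]_{i\le3}$ with independent phases $x_i,y_i$. Its correlations are $1$, $0$ and $-\frac12$ when $\sigma^{-1}\tau$ is the identity, a transposition and a 3-cycle. These are the values of $\kappa_{(2,1)}$.

\subsection{Changing the Spectrum}
\label{sec:spectrum}

Any procedure that outputs a random partition now defines a kernel with efficient features. We check that the usual smoothness penalties are covered. Join two permutations if they differ by a transposition, and let $\Delta$ be the Laplacian of this graph. Regularization on graphs \citep{SmoKon03} leads to kernels proportional to $G(\Delta)$ with $G\ge0$. Diffusion kernels have $G(x)=e^{-\beta x}$ and Mat\'ern kernels have $G(x)=(\beta+x)^{-\nu}$. On the component $\lambda$ the Laplacian acts by the integer
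\begin{align*}
  e(\lambda)=\binom d2-\sum_{(a,b)\in\lambda}(b-a)\in[0,d(d-1)].
\end{align*}
The spectrum is therefore $p(\lambda)\propto D_\lambda^2\,G(e(\lambda))$.

\begin{lemma}
  Given nonnegative rational values $G(0),\ldots,G(d(d-1))$ with $G(\Delta)\neq0$, this spectrum can be sampled exactly in expected polynomial time.
\end{lemma}
\begin{proof}
  Encode $\lambda$ by the set of numbers $t_a=\lambda_a+d-a$ for $a\in[d]$. This is a bijection onto the $d$-element subsets of $\{0,\ldots,2d-1\}$ with sum $d+\binom d2$. The Frobenius formula gives $D_\lambda=d!\prod_{a<a'}(t_a-t_{a'})/\prod_a t_a!$. Moreover $\binom{t_a}2-\binom{d-a}2=\sum_{b\le\lambda_a}(b-a+d-1)$, so $e(\lambda)+\sum_a\binom{t_a}2$ depends only on $d$. By the Cauchy--Binet formula,
  \begin{align*}
    \det\sbr{\sum_{t=0}^{2d-1}\frac{t^{i+j}\,\omega_t}{(t!)^2}}_{0\le i,j<d}
    =\sum_{t_1>\cdots>t_d}\ \prod_{a<a'}(t_a-t_{a'})^2\prod_a\frac{\omega_{t_a}}{(t_a!)^2}.
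  \end{align*}
  We decide for $t=0,1,\ldots$ in turn whether $t$ belongs to the set. Put $\omega_t=x^ty^{\binom t2}z_t$, where $z_t=0$ if $t$ has been excluded, $z_t=z$ if it has been included, and $z_t=1$ if it is undecided. The determinant is a polynomial in $x,y,z$ of degree $O(d^3)$, and interpolation finds it in polynomial time. The exponent of $x$ records the sum of the set, that of $y$ determines $e(\lambda)$, and that of $z$ shows whether all included elements are present. The coefficients thus give the total weight of the diagrams consistent with any list of decisions. Each conditional probability is a ratio of two such weights.
\end{proof}

\begin{remark}[One-Sided Invariance]
  \label{rem:onesided}
  For a function $\alpha$ on $S_d$ with small support, $\sum_g\alpha(g)\Phi(\sigma g)$ is an efficient unbiased feature for the left-invariant kernel $\sum_{g,g'}\alpha(g)\overline{\alpha(g')}\,k(\sigma g,\tau g')$. Its fourth moment is at most $C\nbr{\alpha}_1^4d^3$ by Minkowski's inequality. The question of \citet{LeSarSmo14} is phrased for arbitrary left-invariant kernels, and we do not cover all of these. They include the diagonal entries of Young's orthogonal representation, for which \citet{Jordan08} gave a quantum algorithm and suggested that no efficient classical one exists.
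\end{remark}

\subsection{Features in Linear Time}
\label{sec:color}

If a small bias is acceptable, the determinant can be avoided. The idea is to treat long rows symmetrically and long columns antisymmetrically, as in the asymptotic character theory of \citet{VerKer81}. Assume that $\ell\ge h$. Otherwise use the transposed diagram and multiply the feature by $\sgn\sigma$, since transposition multiplies $\kappa_\lambda$ by the sign character.

Cut $\lambda$ into \emph{blocks}. The $a$th \emph{arm} consists of the boxes $(a,b)$ with $b\ge a$, and the $b$th \emph{leg} consists of the boxes $(a,b)$ with $a>b$. Label the nonempty blocks by distinct residues modulo $d$. Draw a uniform bijection $T:[d]\to\lambda$ and let the \emph{color} $\xi(j)$ be the label of the block containing $T(j)$. Let $J$ be the set of items that $T$ places in legs. With independent uniform $d$th roots of unity $\eta_1,\ldots,\eta_d$, define
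\begin{align}
  \label{eq:color}
  \Psi(\sigma):=\sgn_J(\sigma)\prod_{i=1}^d\eta_i^{\,\xi(\sigma(i))}.
\end{align}
Here $\sgn_J(\sigma)$ is the sign of the order in which the elements of $J$ appear in $\sigma(1),\ldots,\sigma(d)$. It is found by counting cycles, so $\Psi$ costs $O(d)$ operations. Clearly $|\Psi|=1$. We bound the bias in Section~\ref{sec:bias}.

\subsection{Immanant Kernels}

The immanant of a matrix $A\in\CC^{d\times d}$ is $\Imm_\lambda(A)=\sum_\sigma\chi_\lambda(\sigma)\prod_iA_{i,\sigma(i)}$. The determinant and the permanent are the two extreme cases. The function $\Imm_\lambda(AA'^*)/D_\lambda$ extends our basic kernel from permutation matrices to soft assignments $A,A'$. \citet{Gurvits05} showed how to estimate the permanent to within $\epsilon\nbr{A}_{\rm op}^d$; see also \citet{AarHan14}. The determinant \eqref{eq:F} gives the same guarantee for every diagram.

\begin{theorem}
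  For every $\lambda$ and $A\in\CC^{d\times d}$ one can sample, in $O(d^3\log d)$ expected operations, a random variable $R$ with $\Eb R=\Imm_\lambda(A)/D_\lambda$ and $\Eb|R|^2\le\nbr{A}_{\rm op}^{2d}$. Hence $O(\epsilon^{-2})$ samples give error at most $\epsilon\nbr{A}_{\rm op}^d$ with probability $0.99$.
\end{theorem}
\begin{proof}
  By homogeneity assume $\nbr{A}_{\rm op}=1$. Use $q$th roots of unity with $q=d+2$, and write $\Eb_0$ for the expectation under uniform $X,Y$. Lemma~\ref{lem:unbiased} shows that $|F_\lambda(X,Y)|^2$ is a probability density. Draw $(X,Y)$ from it and form the importance sampling ratio $R=F_\lambda(AX,Y)/F_\lambda(X,Y)$.

  To sample, use the sequential method of \citet{HouKriPerVir06}. The density equals $\prod_iZ_i/(d-i+1)$, where $Z_i$ is the squared distance of row $i$ of the matrix in \eqref{eq:F} from the span of the earlier rows. A uniform row has identity covariance and squared length $d$. So, given linearly independent earlier rows, $Z_i$ has mean $d-i+1$ and is at most $d$. Propose uniform rows and accept with probability $Z_i/d$. This takes $O(d\log d)$ proposals in expectation, each of cost $O(d^2)$.

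  By multilinearity, $F_\lambda(AX,Y)=\sum_g\prod_iA_{i,g(i)}F_\lambda(X^g,Y)$, summed over all maps $g:[d]\to[d]$. If $g$ misses some row of $X$, its term is orthogonal to $F_\lambda(X,Y)$, which is linear in that row. Hence Lemma~\ref{lem:unbiased} gives
  \begin{align*}
    \Eb R=\Eb_0\sbr{F_\lambda(AX,Y)\overline{F_\lambda(X,Y)}}=\Imm_\lambda(A)/D_\lambda .
  \end{align*}

  Finally, let $\Gamma,\Gamma'$ be independent standard complex Gaussian $d\times h$ matrices. Monomials of degree $d$ are orthonormal for our phases. For Gaussians they are orthogonal with norm at least $1$, and with norm exactly $1$ if no variable repeats. Therefore
  \begin{align*}
    \Eb|R|^2\le\Eb_0|F_\lambda(AX,Y)|^2\le\Eb_0|F_\lambda(A\Gamma,Y)|^2\le\Eb_0|F_\lambda(\Gamma,Y)|^2=1 .
  \end{align*}
  The third inequality is Jensen's. Indeed $A\Gamma+(I-AA^*)^{1/2}\Gamma'$ has the law of $\Gamma$, and averaging a holomorphic polynomial of this matrix over $\Gamma'$ returns its value at $A\Gamma$.
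\end{proof}

\section{Analysis}

It remains to show that the determinant does not concentrate its mass on rare events. In Section~\ref{sec:variance} matrix norms and inner products are Frobenius.

\subsection{Low Variance}
\label{sec:variance}

\begin{theorem}
  \label{th:variance}
  There is an absolute constant $C$ such that $\Eb|\Phi(\sigma)|^4\le Cd^3$ for every $\lambda$ and $\sigma$. Consequently the kernel estimate from $n$ features has variance at most $Cd^3/n$.
\end{theorem}

For comparison, a matrix of $d^2$ independent complex Gaussians would give $d+1$. We expose the rows one at a time and write the determinant as a product of distances. In the Gaussian case a step with $r$ dimensions left multiplies the fourth moment by $1+1/r$. Our rows are product vectors, and the factor can be close to $2$ when the remaining subspace is aligned with the tensor structure. Bounding each step separately gives only an exponential bound. We will measure the alignment by a number $s$ and show that the potential $(1+s^2)^r$ pays for all future losses, up to a polynomial factor.

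Let $z=x\otimes y\in\CC^h\otimes\CC^\ell$, where $x$ and $y$ have independent uniform phases. For a Hermitian matrix $S$ on $\CC^h\otimes\CC^\ell$ define the partial traces
\begin{align*}
  (S_1)_{a,a'}=\sum_bS_{ab,a'b}
  \quad\text{and}\quad
  (S_2)_{b,b'}=\sum_aS_{ab,ab'} .
\end{align*}
If $S$ is positive semidefinite, so are $S_1$ and $S_2$, and all three have the same trace. Let $LS$ be the pair $(S_1,S_2)$ with both diagonals set to zero. Pairs carry the sum of the two inner products. Let $S^\circ$ be obtained from $S$ by keeping the entries $S_{ab,a'b'}$ with $a\ne a'$ and $b\ne b'$, and setting all others to zero.

\begin{lemma}
  \label{lem:cov}
  For Hermitian $S$ and $S'$,
  \begin{align*}
    \Eb\sbr{(z^*Sz)(z^*S'z)}=\tr S\,\tr S'+\inner{LS}{LS'}+\inner{S^\circ}{S'^\circ}.
  \end{align*}
\end{lemma}
\begin{proof}
  Since all phases have modulus one,
  \begin{align*}
    z^*Sz=\tr S+\sum_{a\ne a'}(S_1)_{a,a'}\bar x_ax_{a'}+\sum_{b\ne b'}(S_2)_{b,b'}\bar y_by_{b'}
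    +\sum_{a\ne a',\,b\ne b'}S_{ab,a'b'}\,\bar x_ax_{a'}\bar y_by_{b'} .
  \end{align*}
  For $q\ge3$ the monomials in this expansion, together with $1$, are orthonormal.
\end{proof}

The first part of the next lemma is known; see \citet{Audenaert07}. The coefficient $\frac12$ in the second part is what makes the induction close.

\begin{lemma}
  \label{lem:trace}
  If $S$ is positive semidefinite, then $\nbr{S_1}^2+\nbr{S_2}^2\le(\tr S)^2+\nbr{S}^2$. If $B$ is Hermitian with trace zero and rank at most $r$, then $\nbr{LB}^2\le\rbr{\frac r2+1}\nbr{B}^2$.
\end{lemma}
\begin{proof}
  On two copies of $\CC^h\otimes\CC^\ell$, let $E_1$ exchange the factors $\CC^h$ and let $E_2$ exchange the factors $\CC^\ell$. The operators $I-E_1$ and $I-E_2$ commute and are positive semidefinite. Hence
  \begin{align*}
    0\le\tr\sbr{(S\otimes S)(I-E_1)(I-E_2)}=(\tr S)^2-\nbr{S_1}^2-\nbr{S_2}^2+\nbr{S}^2 .
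  \end{align*}
  Next split $B=B^+-B^-$ into its positive and negative parts. Their traces are equal, and by Cauchy--Schwarz each is at most $\frac12\sqrt r\nbr{B}$. Also $\inner{B_j^+}{B_j^-}\ge0$ for $j=1,2$. Thus
  \begin{align*}
    \nbr{LB}^2\le\sum_{j=1,2}\rbr{\|B_j^+\|^2+\|B_j^-\|^2}
    \le(\tr B^+)^2+(\tr B^-)^2+\nbr{B}^2\le\rbr{\frac r2+1}\nbr{B}^2 .
  \end{align*}
\end{proof}

For an orthogonal projection $P$ of rank $r\ge1$, define its \emph{alignment} $s(P):=\nbr{LP}/r$. One step of Gram--Schmidt sets
\begin{align}
  \label{eq:step}
  Z=z^*Pz,\qquad v=Pz/\sqrt Z,\qquad P'=P-vv^* .
\end{align}
If $Z>0$ then $P'$ is a projection of rank $r-1$. Any expression with a factor $Z$ is read as zero on the event $Z=0$.

\begin{lemma}
  \label{lem:potential}
  For every projection $P$ of rank $r\ge31$,
  \begin{align*}
    \Eb\sbr{\frac{Z^2}{r^2}\rbr{1+s(P')^2}^{r-1}}
    \le\rbr{1+\frac1r}e^{\frac{2}{r-1}}\rbr{1+s(P)^2}^r .
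  \end{align*}
\end{lemma}
\begin{proof}
  Write
  \begin{align*}
    M=LP/r,\quad s=\nbr{M},\quad s'=s(P'),\quad N=L(vv^*),\quad U=\inner{M}{M-N}.
  \end{align*}
  The partial traces of $P/r$ and of $vv^*$ are positive semidefinite with trace one. Such a matrix has squared norm at most $1$, and a difference of two has squared norm at most $2$. Hence $\nbr{N}^2\le2$ and $\nbr{M-N}\le2$, so that $U\le2s$.

  \step{Change of the Potential}
  We have $LP'/(r-1)=M+(M-N)/(r-1)$ and $\nbr{M-N}^2=\nbr{N}^2-s^2+2U$. Therefore
  \begin{align*}
    (r-1)(s'^2-s^2)=2U+\frac{\nbr{M-N}^2}{r-1}\le\frac{2rU+2}{r-1}.
  \end{align*}
  The inequality $1+x\le e^x$ now gives
  \begin{align}
    \label{eq:change}
    (1+s'^2)^{r-1}\le(1+s^2)^{r-1}e^{\frac2{r-1}}e^{\theta U}
    \quad\text{where}\quad
    \theta:=\frac{2r}{(r-1)(1+s^2)} .
  \end{align}
  It is thus enough to show that
  \begin{align}
    \label{eq:goal}
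    \Eb\sbr{Z^2e^{\theta U}}\le r^2(1+s^2)+r .
  \end{align}

  \step{Taylor Expansion}
  We claim that
  \begin{align}
    \label{eq:taylor}
    e^{\theta U}\le1+\theta U+c\,\theta^2U^2
    \quad\text{with}\quad c:=\tfrac67(1+s^2).
  \end{align}
  Put $t=s/(1+s^2)\le\frac12$, so that $\theta U\le2\theta s\le4.2\,t$. The function
  \[
    H(x)=\frac{e^x-1-x}{x^2}=\int_0^1(1-u)e^{ux}\,du
  \]
  is increasing and convex on $\RR$, with $H(0)=\frac12$ and $H(2.1)<1.15$. Hence $H(\theta U)\le H(4.2\,t)\le\frac12+1.3\,t$. This is at most $c$, because
  \begin{align*}
    (1+s^2)\rbr{c-\tfrac12}\ge\tfrac5{14}+\tfrac{17}{14}s^2\ge\tfrac{\sqrt{85}}7\,s\ge1.3\,s .
  \end{align*}

  \step{Computing the Moments}
  Let $M=(M^{(1)},M^{(2)})$ and $A=M^{(1)}\otimes I+I\otimes M^{(2)}$. Both components of $M$ have zero diagonal, so $\tr(AS)=\inner{M}{LS}$ for every Hermitian $S$. In particular $\tr(AP)=rs^2$. The matrix
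  \begin{align*}
    B:=P(A-s^2I)P
  \end{align*}
  therefore has trace zero. It has rank at most $r$ and satisfies
  \begin{align*}
    z^*Bz&=Z\,(v^*Av-s^2)=-ZU,\\
    \inner{LP}{LB}&=r\tr(AB)=r\tr\sbr{(A-s^2I)B}=r\nbr{B}^2 .
  \end{align*}
  Multiplying \eqref{eq:taylor} by $Z^2$ thus clears the denominators in $U$. By Lemma~\ref{lem:cov},
  \begin{align}
    \nonumber
    \Eb\sbr{Z^2e^{\theta U}}
    &\le\Eb\sbr{(z^*Pz)^2-\theta\,(z^*Pz)(z^*Bz)+c\,\theta^2(z^*Bz)^2}\\
    \label{eq:moments}
    &=r^2(1+s^2)-\theta r\nbr{B}^2+c\,\theta^2\nbr{LB}^2+Q,
  \end{align}
  where $Q=\nbr{P^\circ}^2-\theta\inner{P^\circ}{B^\circ}+c\,\theta^2\nbr{B^\circ}^2$. Deleting entries does not increase the norm, and $\inner{P}{B}=\tr B=0$. Completing the square gives
  \begin{align*}
    Q&=\nbr{\rbr{P-\tfrac\theta2B}^\circ}^2+\rbr{c-\tfrac14}\theta^2\nbr{B^\circ}^2\\
     &\le\nbr{P-\tfrac\theta2B}^2+\rbr{c-\tfrac14}\theta^2\nbr{B}^2
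     =r+c\,\theta^2\nbr{B}^2 .
  \end{align*}
  Insert this and Lemma~\ref{lem:trace} into \eqref{eq:moments}:
  \begin{align*}
    \Eb\sbr{Z^2e^{\theta U}}\le r^2(1+s^2)+r+\theta\nbr{B}^2\sbr{c\,\theta\rbr{\frac r2+2}-r}.
  \end{align*}
  The last bracket equals $r\big(\frac{6(r+4)}{7(r-1)}-1\big)$, which is nonpositive for $r\ge31$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:variance}]
  The rows of $X$ are exchangeable, so we may take $\sigma$ to be the identity. Let $P_\lambda$ be the coordinate projection of $\CC^h\otimes\CC^\ell$ onto the boxes of $\lambda$. The rows of the matrix in \eqref{eq:det} are $P_\lambda z_1,\ldots,P_\lambda z_d$, where the $z_i$ are independent copies of $z$. Start from $P=P_\lambda$ and apply \eqref{eq:step} to $z_1,z_2,\ldots$ in turn. The $i$th value of $Z$ is the squared distance of row $i$ from the span of the earlier rows. Hence $|\Phi|^2$ is the product of the $d$ ratios $Z/r$. It follows that $\Eb|\Phi|^4=W(P_\lambda)$, where
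  \begin{align*}
    W(0)=1
    \quad\text{and}\quad
    W(P)=\Eb\sbr{\frac{Z^2}{r^2}\,W(P')}\ \text{ for $P$ of rank $r\ge1$}.
  \end{align*}
  Lemmas~\ref{lem:cov} and~\ref{lem:trace} give $\Eb Z^2\le2r^2+2r$ for every $P$. By induction, $W(P)\le2^r(r+1)$. This settles $d\le30$. It also starts a second induction at $r=30$, in which Lemma~\ref{lem:potential} yields
  \begin{align*}
    W(P)\le2^{30}(r+1)\exp\rbr{\sum_{j=30}^{r-1}\frac2j}\rbr{1+s(P)^2}^r
    \quad\text{for all }r\ge30 .
  \end{align*}
  The projection $P_\lambda$ is diagonal, so $s(P_\lambda)=0$. We conclude that for $d\ge30$
  \[
    W(P_\lambda)\le2^{30}(d+1)\rbr{\frac{d-1}{29}}^2\le2^{21}d^3 . \qedhere
  \]
\end{proof}

Averaging Lemma~\ref{lem:unbiased} and Theorem~\ref{th:variance} over $\lambda\sim p$, as in \eqref{eq:bochner}, completes the proof of Theorem~\ref{th:main}.

\subsection{Concentration}

Truncation turns the moment bound into exponential tails. Put $V=Cd^3$, and let $\Phi_1,\ldots,\Phi_n$ be independent features for $k$. For a threshold $\Lambda$, let $\tilde\Phi_j(\sigma)$ equal $\Phi_j(\sigma)$ if $|\Phi_j(\sigma)|^2\le\Lambda$ and zero otherwise.

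\begin{theorem}
  \label{th:tail}
  Let $\Lambda=4V/\epsilon$ and $\hat k(\sigma,\tau)=n^{-1}\sum_j\operatorname{Re}\tilde\Phi_j(\sigma)\overline{\tilde\Phi_j(\tau)}$. Then for every pair $\sigma,\tau$,
  \begin{align*}
    \Pb\sbr{|\hat k(\sigma,\tau)-k(\sigma,\tau)|>\epsilon}\le2\exp\rbr{-\frac{n\epsilon^2}{19V}} .
  \end{align*}
  In particular, with probability $1-\delta$, some $n=O(d^3\epsilon^{-2}(d\log d+\log\frac1\delta))$ features give error at most $\epsilon$ on all of $S_d\times S_d$.
\end{theorem}
\begin{proof}
  Let $\zeta=\max(|\Phi(\sigma)|^2,|\Phi(\tau)|^2)$. Truncation changes the mean by at most $\Eb[\zeta\,1_{\zeta>\Lambda}]\le\Eb\zeta^2/\Lambda\le2V/\Lambda=\epsilon/2$. Each summand has variance at most $V$ and lies within $2\Lambda$ of its mean. Bernstein's inequality bounds the probability of a deviation $\epsilon/2$ by $2\exp(-3n\epsilon^2/(56V))$. The last claim is a union bound over $(d!)^2$ pairs.
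\end{proof}

The same features compress the predictor \eqref{eq:predict}. The error is controlled by its RKHS norm, whatever the number of support vectors.

\begin{corollary}
  Let $f$ be as in \eqref{eq:predict} and let $\Lambda=\sqrt{Vn}$. Put $\beta_j=\sum_i\alpha_i\overline{\Phi_j(\sigma_i)}$ and $\hat f=n^{-1}\sum_j\beta_j\tilde\Phi_j$. Then $\Eb|\hat f(\sigma)-f(\sigma)|^2\le2\nbr{f}_\Hcal^2\sqrt{V/n}$ for every $\sigma$.
\end{corollary}
\begin{proof}
  Unbiasedness gives $\Eb[\beta_j\Phi_j(\sigma)]=f(\sigma)$ and $\Eb|\beta_j|^2=\nbr{f}_\Hcal^2$. By Cauchy--Schwarz the squared bias is at most $\nbr{f}_\Hcal^2\,\Eb|\Phi_j(\sigma)-\tilde\Phi_j(\sigma)|^2\le\nbr{f}_\Hcal^2V/\Lambda$. The variance is at most $\nbr{f}_\Hcal^2\Lambda/n$.
\end{proof}

\subsection{Bias of Color Features}
\label{sec:bias}

For permutations that move few points, comparisons of the following kind go back to \citet{VerKer81} and \citet{FerSni11}. A feature map needs one that holds on the whole group. To handle permutations that move many points we use a published bound.

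\begin{theorem}[\citealp{Roichman96}]
  \label{th:roichman}
  There are constants $b_0>0$ and $q_0\in(0,1)$ such that for all sufficiently large $d$ the following holds. If $\lambda$ has $h$ rows and $\ell$ columns and $g\in S_d$ moves $\mu$ points, then $|\kappa_\lambda(g)|\le\max(h/d,\ell/d,q_0)^{b_0\mu}$.
\end{theorem}

\begin{theorem}
  \label{th:color}
  There is an absolute constant $C'$ such that the feature \eqref{eq:color} satisfies
  \begin{align*}
    \abr{\Eb\sbr{\Psi(\sigma)\overline{\Psi(\tau)}}-\kappa_\lambda(\sigma^{-1}\tau)}\le C'd^{-\frac12}\log d
  \end{align*}
  for all $d\ge2$, all $\lambda$ and all $\sigma,\tau\in S_d$.
\end{theorem}
\begin{proof}
  We may assume that $d$ is large and $\ell\ge h$. Put $g=\sigma\tau^{-1}$ and $\pi=TgT^{-1}$, and note that $\kappa_\lambda(g)=\kappa_\lambda(\sigma^{-1}\tau)$. Let $\Kcal$ be the group of permutations of the boxes that preserve every block. Averaging $\Psi(\sigma)\overline{\Psi(\tau)}$ over the $\eta_i$ gives zero unless $\pi\in\Kcal$. In that case $\pi=\rho\gamma$, where $\rho\in\Rcal$ acts on the arms and $\gamma\in\Ccal$ acts on the legs, and $\sgn_J(\sigma)\sgn_J(\tau)=\sgn\gamma$. Hence
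  \begin{align*}
    \Eb\sbr{\Psi(\sigma)\overline{\Psi(\tau)}}=\Eb\sbr{w(\pi)1_{\pi\in\Kcal}} .
  \end{align*}
  By Lemma~\ref{lem:young} the bias is at most $\Pb[\pi\in\Rcal\Ccal\setminus\Kcal]$. It is also at most $|\kappa_\lambda(g)|+\Pb[\pi\in\Kcal]$. Let $g$ move $\mu$ points, let $\nu=d-\ell$ be the number of boxes outside the first row, and put $u=\mu\nu/d$. We use the first bound for small $u$ and the second for large $u$.

  \step{Small $u$}
  For distinct boxes $\beta,\beta',\beta''$, symmetry gives
  \begin{align}
    \label{eq:pairs}
    \Pb[\pi\beta=\beta']=\frac{\mu}{d(d-1)}
    \quad\text{and}\quad
    \Pb[\pi\beta=\beta'',\ \pi\beta'\ne\beta']\le\frac{\mu^2}{d^2(d-1)} .
  \end{align}
  If $\pi=\rho\gamma\in\Rcal\Ccal\setminus\Kcal$, then $\gamma$ moves a box of an arm or $\rho$ moves a box of a leg.

  In the first case let $\beta$ be the top box of a nontrivial cycle of $\gamma$ that meets an arm. Then $\beta$ lies in an arm and $\beta'=\gamma\beta=(a,b)$ lies below it. The box $\pi\beta$ lies in row $a$. Also $\pi\beta'\ne\beta'$, because $\gamma$ changes the row of $\beta'$. There are at most $\nu$ choices of $\beta'$. Given $\beta'$, there are at most $\min(a-1,b)\le\sqrt d$ choices of $\beta$, and at most $(a-1)\lambda_a\le\nu$ choices of $\beta$ together with a box $\beta''\ne\beta'$ in row $a$. By \eqref{eq:pairs} this case has probability at most $(\sqrt d\,u+u^2)/(d-1)$.

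  In the second case let $\beta$ be the leftmost box of a nontrivial cycle of $\rho$ that meets a leg, and let $\beta'=\rho^{-1}\beta=(a,b)$. Then $\beta$ lies in a leg, so $a\ge2$. The box $\pi^{-1}\beta$ lies in column $b$, and $\pi^{-1}\beta'\ne\beta'$. Given $\beta'$, there are at most $\min(a,b)\le\sqrt d$ choices of $\beta$. If column $b$ has height $h_b$, there are at most $(b-1)(h_b-1)\le\nu$ choices of $\beta$ together with a box $\beta''\ne\beta'$ in that column. Applying \eqref{eq:pairs} to $\pi^{-1}$ gives the same bound. Hence
  \begin{align}
    \label{eq:small}
    \Pb[\pi\in\Rcal\Ccal\setminus\Kcal]\le\frac{2(\sqrt d\,u+u^2)}{d-1}.
  \end{align}

  \step{Large $u$}
  Since $\max(1-\nu/d,q_0)\le1-(1-q_0)\nu/d$, Theorem~\ref{th:roichman} gives $|\kappa_\lambda(g)|\le e^{-b_0(1-q_0)u}$.

  Some union of blocks has size $t\in[\nu/3,d/2]$. If $\ell\ge d/3$, take the first row or its complement. Otherwise all blocks are smaller than $d/3$; add blocks until the size reaches $d/3$ and pass to the complement if needed. The preimage of this union under $T$ is a uniform $t$-element set $S\subset[d]$. If $\pi\in\Kcal$ then $gS=S$.

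  Generate $S$ by drawing $t$ disjoint ordered pairs $(i_j,i_j')$ uniformly and selecting one point of each with a fair coin. Suppose that $g$ moves $K$ of the points $i_j$. For each of these, $gS=S$ requires $1_S(i_j)=1_S(g(i_j))$. This condition is either impossible, or an affine equation modulo $2$ that involves coin $j$ and at most one other coin. A maximal independent family of these equations still involves all $K$ coins, so it has at least $K/2$ members. The comparison of sampling with and without replacement \citep[Theorem 4]{Hoeffding63} now gives
  \begin{align*}
    \Pb[\pi\in\Kcal]\le\Eb\,2^{-K/2}\le\rbr{1-(1-2^{-1/2})\frac\mu d}^t\le e^{-u/11}.
  \end{align*}
  So the bias is at most $2/d$ once $u$ exceeds a suitable constant times $\log d$. For smaller $u$ apply \eqref{eq:small}.
\end{proof}

\begin{corollary}
  For every bi-invariant kernel on $S_d$ and all $\epsilon,\delta\in(0,\frac12)$ there is a random feature map that costs $O((d\epsilon^{-2}+\epsilon^{-15})\log\frac1\delta)$ operations per input and has error at most $\epsilon$, with probability $1-\delta$, on each pair of permutations.
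\end{corollary}
\begin{proof}
  If the bias in Theorem~\ref{th:color} is at most $\epsilon/2$, use $O(\epsilon^{-2}\log\frac1\delta)$ color features with independent diagrams $\lambda\sim p$, and apply Hoeffding's inequality. Otherwise $d=O(\epsilon^{-2}\log^2\frac1\epsilon)$, and Theorem~\ref{th:tail} gives cost $O(d^6\epsilon^{-2}\log\frac1\delta)=O(\epsilon^{-15}\log\frac1\delta)$.
\end{proof}

\section{Summary}

Every bi-invariant kernel on the symmetric group has an unbiased random feature expansion with polynomial cost and polynomial variance, although such kernels can be \#P-hard to evaluate. One random determinant per Young diagram plays the role that a plane wave plays for a frequency in $\RR^d$. As in the Euclidean case, a sampler for the spectrum is all that the user has to supply.

Our results are theoretical, and we report no experiments. The constant $2^{21}$ and the exponent $3$ in the variance bound come from the proof, and we do not know whether the Gaussian order $d$ holds for all diagrams. Two further questions remain open here. One is whether features can share their work, as they do in Fastfood, so that the total time is nearly linear in $d+\epsilon^{-2}$. The other is how far the construction extends beyond bi-invariance, for example to the kernels of Remark~\ref{rem:onesided} or to kernels on matchings \citep{EreSaiBor26}.

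\end{document}
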